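# On the sample size needed to detect individual level pleiotropic effects without cross world assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaidi and VanderWeele showed that randomization alone can reveal individuals in whom a treatment changes more than one outcome. This paper determines how large the trial must be in the worst case, for independently sampled subjects and $K$ traits with $k$ unordered categories each. The null hypothesis is that nobody has $r$ or more traits changed. The alternative is that the two outcome distributions force this for a fraction at least $\varepsilon$ of the population. For fixed $2\le r\le K$ and $0<\varepsilon<1$, order $k^{K-r+1}/\log k$ subjects are necessary and sufficient as $k$ grows. In particular, the lower bound persists when 99 percent of the population must be affected. For two traits, finding a dichotomization that satisfies the inequality of Zaidi and VanderWeele requires order $k$ subjects. That approach can therefore be improved by a factor of order $\log k$, and by no more.

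**Keywords:** minimax testing, optimal transport, partial identification, pleiotropy, potential outcomes, sample size.

## 1 Introduction

### 1.1 Individual Level Pleiotropic Effects

A treatment or allele may shift the distributions of two traits without changing both in any one person. Genetic tests of pleiotropy usually concern the shift in distributions (Solovieff et al., 2013; Biswas et al., 2026). Zaidi and VanderWeele (2019) introduced the individual level notion. For binary outcomes $Y,Z$ and a randomized treatment $X$, their Theorem 10 shows that
$$P(Y=1,Z=1\mid X=1)+P(Y=0,Z=0\mid X=0)-1$$
is a lower bound on the proportion of individuals in whom treatment causes both outcomes. They conclude that such effects can be tested under the same assumptions as a total effect. For direct effects they handle richer outcomes by dichotomizing them, and this device applies equally to pleiotropy.

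Equal assumptions need not mean equal sample sizes. With $K$ traits of $k$ categories each, the cost of detecting individuals with at least $r$ changed traits turns out to be governed by
$$H=k^{K-r+1}.$$

Our first contribution is a worst case lower bound of order $H/\log H$ on the sample size of any test. It holds for every fixed separation $\varepsilon<1$ and all large $H$, uniformly in $K$, $k$ and $r$. Against the same alternatives, a total effect can be detected with $O(H^{2/3})$ subjects.

Our second contribution is an estimator of the sharp bound on the pleiotropic proportion that attains the order $H/\log H$ when $K$ and the accuracy are fixed. Logarithmic savings of this kind are known for quantities that are sums over categories, such as entropy. The sharp bound here is a minimum cut value, in which the categories interact, and it needs a different argument.

Finally, for two traits, we show that order $k$ subjects can be needed to find even one dichotomization that satisfies the displayed inequality with a positive value. In the worst case, pleiotropy can thus be established with fewer subjects than it takes to find an inequality that witnesses it.

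## 2 Quantification of individual level pleiotropic effects

### 2.1 Notation and assumptions

Let $X\in\{0,1\}$ be the treatment, and let $Y=(Y^1,\dots,Y^K)$ take values in $\{0,\dots,k-1\}^K$, where $k\ge2$. Individual $\omega$ has potential outcomes $Y_1(\omega)$ and $Y_0(\omega)$. We assume randomization and consistency, so the law $P_x$ of $Y_x$ is the law of $Y$ given $X=x$. Nothing else is assumed about $P_1$, $P_0$ or the joint law of $(Y_1,Y_0)$.

Write $d$ for Hamming distance, so that $D=d(Y_1,Y_0)$ counts the traits changed by treatment. For $2\le r\le K$, an individual has a *pleiotropic effect of order $r$* if $D(\omega)\ge r$. The definition of Zaidi and VanderWeele is the case $K=k=r=2$. The sharp lower bound on the proportion of such individuals is
$$\theta=\theta(P_1,P_0)=\min P(D\ge r),$$
where the minimum is over all couplings of $P_1$ and $P_0$. The observed laws are compatible with the absence of these effects exactly when $\theta=0$.

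Put $s=K-r+1$ and $H=k^s$. Let $\mathcal S$ be the family of $s$-element sets of traits, and let $m=|\mathcal S|$. Write $y_S$ for the restriction of $y$ to $S$.

Zaidi and VanderWeele describe a finite population. To discuss sample size we use independent sampling: a trial supplies $n$ independent draws from each of $P_1$ and $P_0$. Procedures may be randomized, and logarithms are natural. Define two sample sizes.

- $n_T(\varepsilon)$ is the least $n$ for which some test rejects with probability at most $1/4$ whenever $\theta=0$, and at least $3/4$ whenever $\theta\ge\varepsilon$.
- $n_E(\varepsilon)$ is the least $n$ for which some estimator satisfies $E|\hat\theta-\theta|\le\varepsilon$ for all $(P_1,P_0)$.

All proofs are in the Appendix.

### 2.2 Identification under randomization

**Proposition 1.** *Suppose $X$ is randomized. Then*
$$\theta=\max_\beta\Big\{\sum_yP_1(y)\min_{S\in\mathcal S}\beta_S(y_S)-\sum_yP_0(y)\max_{S\in\mathcal S}\beta_S(y_S)\Big\},\tag{1}$$
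*where each $\beta_S$ ranges over functions with values in $[0,1]$. The maximum is attained by indicator functions. In particular, for $K=r=2$ we have $\theta=\max_{B,C}\Delta(B,C)$, where*
$$\Delta(B,C)=P(Y^1\in B,Y^2\in C\mid X=1)+P(Y^1\notin B,Y^2\notin C\mid X=0)-1 .$$

This is an application of the duality theorem of Strassen (1965), of a kind that is standard in partial identification (Galichon and Henry, 2011). The contrast $\Delta(B,C)$ is that of Zaidi and VanderWeele for the dichotomized traits. For two traits, their inequalities therefore contain all the information about $\theta$ in the observed laws. Any improvement must come from a better use of the sample.

## 3 A lower bound for every test

**Theorem 2.** *Suppose $X$ is randomized. There is an absolute constant $c>0$ with the following property. For all $\varepsilon,\alpha\in(0,1)$ there is $H_0(\varepsilon,\alpha)$ such that, for any $k\ge2$ and $2\le r\le K$ with $H\ge H_0$, and any*
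$$n\le c\,\frac{1-\varepsilon}{\varepsilon}\,\frac{H}{\log H},$$
*every test $\varphi$ satisfies*
$$\inf_{\theta\ge\varepsilon}E\varphi\ \le\ \sup_{\theta=0}E\varphi+\alpha .$$

Below this sample size, the worst case power of a test barely exceeds its level. This is so even for $\varepsilon=0.99$. One hypothesis then says that nobody has a pleiotropic effect, and the other says that almost everybody does in every population compatible with the observed laws. For $K$ binary traits and $r=2$, the theorem requires order $2^K/K$ subjects.

A total effect is much cheaper to detect. If $\theta\ge\varepsilon$, the laws of any $s$ traits in the two arms are at total variation distance at least $\varepsilon$. Otherwise a maximal coupling of those traits would give $P(D\ge r)<\varepsilon$. Chan et al. (2014) show that equality of two laws on $H$ points can be tested against distance $\varepsilon$ with $O(H^{2/3}\varepsilon^{-4/3}+H^{1/2}\varepsilon^{-2})$ observations. That many subjects therefore suffice to reject $P_1=P_0$ at every alternative in Theorem 2.

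The closest earlier lower bounds concern estimation of total variation distance (Valiant and Valiant, 2011; Jiao et al., 2018). We use the method of moment matching by duality, including a change of measure, as developed by Wu and Yang (2016). Zeng et al. (2024) apply moment matching to average causal effects with discrete covariates. The additional difficulty here is that the null laws must satisfy $\theta=0$ exactly. We handle this by matching moments on a cone of response types that change at most one trait.

## 4 Attaining the lower bound

### 4.1 An estimator of the sharp bound

**Theorem 3.** *Suppose $X$ is randomized. For every $K\ge2$ and $\varepsilon\in(0,1)$ there is a constant $C(K,\varepsilon)$ such that, for all $k\ge2$ and $2\le r\le K$,*
$$n_E(\varepsilon)\le C(K,\varepsilon)\,\frac{H}{\log H}.$$

**Corollary 4.** *Suppose $X$ is randomized. Fix $2\le r\le K$ and let $k\to\infty$. Then*
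$$n_T(\varepsilon)\asymp\frac{k^{K-r+1}}{\log k}\quad(0<\varepsilon<1),\qquad n_E(\varepsilon)\asymp\frac{k^{K-r+1}}{\log k}\quad(0<\varepsilon<\tfrac12),$$
*with constants depending on $K$ and $\varepsilon$. Uniformly consistent estimation of $\theta$ is possible if and only if $n\log k/k^{K-r+1}\to\infty$.*

Theorem 3 also gives confidence statements. If $E|\hat\theta-\theta|\le\alpha\varepsilon$, then $\hat\theta-\varepsilon$ is a lower confidence bound of level $1-\alpha$ for $P(D\ge r)$.

The estimator has two ingredients. First, a number of gradient steps that does not depend on $k$ nearly solves (1). It follows that $\theta$ is uniformly close to a fixed finite expression built from products and conditional expectations given $Y_S$. Second, each conditional expectation is estimated from its own batch of subjects. Most values of $Y_S$ may be absent from a batch, so the sample averages are reweighted to remove the resulting bias. The individual estimates have large variances, but their covariances are small enough on average for the final estimate to concentrate.

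The weights are the smoothed Good–Toulmin weights of Orlitsky et al. (2016). The first ingredient is in the spirit of local algorithms for matchings (Nguyen and Onak, 2008), and Kapralov et al. (2020) study the related problem of approximating matching size from sampled edges. For individual level direct effects, Kwon and Roth (2024) give sharp bounds built from sums over outcome categories, which is the form treated by Jiao et al. (2018). Formula (1) does not have that form, since every cell links $m$ of the variables $\beta_S(y_S)$. We know of no earlier determination of the order of the sample size for this functional.

### 4.2 The cost of dichotomizing

**Proposition 5.** *Suppose $X$ is randomized, $K=r=2$, and $k$ is even. Given $\varepsilon\in(0,1)$, put $\gamma=\sqrt{2(1+\varepsilon)}-1\in(0,1)$, and let $n\le(1-\gamma)k/8$. For every rule that chooses sets $\hat B,\hat C$ from the data, there is a pair $(P_1,P_0)$ with $\theta\ge\varepsilon$ for which*
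$$P\{\Delta(\hat B,\hat C)>0\}\le\frac{16}{(1-\gamma)^2k}.$$
*Conversely, for every $(P_1,P_0)$ and every $n$, a maximizer of the empirical contrast satisfies $E\,\Delta(\hat B,\hat C)\ge\theta-C_0\sqrt{k/n}$, with $C_0$ absolute.*

Thus a method that selects a dichotomization and then validly certifies its inequality needs order $k$ subjects in the worst case. This covers both sample splitting and simultaneous confidence bounds. By Corollary 4, the best possible method needs order $k/\log k$.

## 5 Generalizations and Extensions

### 5.1 Baseline Covariates

Suppose that a baseline covariate $V$ with $J$ levels is also recorded. The sharp bound becomes
$$\theta_V=\sum_vP(V=v)\,\theta\{P_1(\cdot\mid v),P_0(\cdot\mid v)\}.$$

**Proposition 6.** *Suppose $X$ is independent of $(V,Y_1,Y_0)$, and the law of $V$ is unknown. Then Theorems 2 and 3 hold for $\theta_V$ with $H=Jk^{K-r+1}$.*

In the original setting of two binary outcomes, the covariate adjusted bound can therefore be tested at a fixed separation with order $J/\log J$ subjects, and with no smaller order. At that sample size most strata are empty.

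### 5.2 The Upper Bound and Many Binary Traits

Let $\bar\theta$ be the largest value of $P(D\ge r)$ over all couplings. The next result is a short consequence of a theorem of Alon et al. (2024) on Hamming balls.

**Proposition 7.** *Suppose $X$ is randomized. There is an absolute constant $C_0$ such that, for all $k\ge2$ and $2\le r\le K$, the plug-in estimator of $\bar\theta$ has mean absolute error at most $C_0\sqrt{2^r/n}$. If $k=2$, the plug-in estimator of $\theta$ has mean absolute error at most $C_0\sqrt{H/n}$.*

For fixed $r$, the upper end of the identified interval can thus be estimated with a sample size free of $K$ and $k$. For binary traits and fixed $\varepsilon$, Theorem 2 is tight up to a factor of order $K-r+1$, even when $K$ grows.

## 6 Conclusion

Individual level pleiotropy can be tested under the same assumptions as a total effect, but in the worst case it needs a polynomially larger trial. For a fixed number of traits and a fixed separation, the required size is of order $k^{K-r+1}/\log k$. For two traits this improves on dichotomization by a factor of order $\log k$, and no further gain in order is possible.

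These results concern unrestricted distributions, and smoothness or a parametric model may reduce the sample size. The constant in Theorem 3 is not made explicit and may be very large, so the estimator establishes the rate and is not a practical recommendation. We have not determined the dependence on $\varepsilon$, or closed the gap of order $K-r+1$ for a growing number of binary traits.

## 7 Appendix

### 7.1 Proofs of Theorems

**Proof of Proposition 1.** For a relation $\mathcal R$ on a finite set, Strassen's theorem states that
$$\min_{\text{couplings}}P\{(Y_1,Y_0)\notin\mathcal R\}=\max_A\{P_1(A)-P_0(\mathcal R(A))\},\tag{2}$$
where $\mathcal R(A)$ is the set of points related to some point of $A$. Let $\mathcal R$ be the relation $d(y,y')<r$. It holds exactly when $y_S=y'_S$ for some $S\in\mathcal S$. Hence, for every $\beta$,
$$\min_S\beta_S(y_S)-\max_S\beta_S(y'_S)\le I\{d(y,y')\ge r\}.$$
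Taking expectations shows that the right side of (1) is at most $\theta$.

Conversely, let $A$ attain the maximum in (2), and let $\beta_S$ be the indicator of $\{y_S:y\in A\}$. Then $\min_S\beta_S=1$ on $A$, and $\max_S\beta_S$ is the indicator of $\mathcal R(A)$. This $\beta$ has value at least $\theta$. When $K=r=2$, the indicators of $B$ and $C$ have value $\Delta(B,C)$. ∎

The proof of Theorem 2 uses the following construction. Let $e_{-1},e_0,e_1$ be the standard basis of $\mathbb R^3$, and put $g_{i,j}=(e_i,e_j)\in\mathbb R^6$. Let $\mathcal C$ be the convex cone generated by the $g_{i,j}$ with $|i-j|\le1$. The two remaining vectors $a=g_{-1,1}$ and $b=g_{1,-1}$ lie outside $\mathcal C$. For $w\in\mathcal C\cup\{a,b\}$, the first three coordinates and the last three have the same sum, which we denote by $|w|$.

**Lemma A.** *Let $\delta\in(0,1)$, let $q\ge1$ be an integer, and put $L=576q^2/\delta$. There are probability measures $\pi_0$ on $\mathcal C$ and $\pi_1$ on $\mathcal C\cup\{a,b\}$, both supported in $\{|w|\le L+1\}$, that have the same moments of total degree at most $q$. They satisfy*
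$$\pi_1\{a,b\}=\tfrac12,\qquad \tfrac12\le\int|w|\,d\pi_0=\int|w|\,d\pi_1\le\tfrac{1+\delta}2 .$$

*Proof.* Put $\mathcal C_L=\{w\in\mathcal C:1\le|w|\le L+1\}$. The midpoint $h=(a+b)/2$ equals $(g_{-1,-1}+g_{1,1})/2$, so it lies in $\mathcal C_L$. For a polynomial $f$ of degree at most $q$ with $f(0)=0$, define
$$\Lambda f=\tfrac12f(a)+\tfrac12f(b)-f(h),\qquad\|f\|=\sup_{w\in\mathcal C_L}|f(w)|/|w| .$$
We first show that $|\Lambda f|\le\delta\|f\|$.

Write $f=\sum_{j=1}^qf_j$ with $f_j$ homogeneous of degree $j$, and put $\kappa=2q^2/L=\delta/288$. For $z\in\mathcal C$ with $|z|=1$, the polynomial
$$\phi(t)=f(tz)/t=\sum_jf_j(z)t^{j-1}$$
is bounded by $\|f\|$ on $[1,L+1]$. Markov's inequality for the derivative of a polynomial, applied $i$ times, gives $|\phi^{(i)}(1)|\le\kappa^i\|f\|$. Taylor expansion about $1$ then gives $|\phi^{(i)}(0)|\le e^\kappa\kappa^i\|f\|$. Therefore
$$|f_j(z)|\le2\kappa^{j-1}\|f\|\qquad(z\in\mathcal C,\ |z|=1).\tag{3}$$

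The line $z(\tau)=(1-\tau)g_{0,0}+\tau(g_{-1,0}+g_{0,1})/2$ satisfies the conditions of (3) for $0\le\tau\le1$, and $z(2)=a$. By Chebyshev's extremal property, a polynomial of degree at most $j$ that is bounded by $1$ on $[0,1]$ has modulus at most $T_j(3)\le6^j$ at $2$. Thus $|f_j(a)|\le2\cdot6^j\kappa^{j-1}\|f\|$. The same bound holds for $b$ by symmetry. Since $\Lambda f_1=0$,
$$|\Lambda f|\le4\sum_{j\ge2}6^j\kappa^{j-1}\|f\|=\frac{144\kappa}{1-6\kappa}\|f\|\le\delta\|f\| .$$

Apply the Hahn–Banach and Riesz theorems to the functions $f(w)/|w|$ on the compact set $\mathcal C_L$. They give a signed measure $\sigma=\sigma^+-\sigma^-$ on $\mathcal C_L$ such that $\Lambda f=\int f\,d\sigma$ for all such $f$, and $\int|w|\,d|\sigma|\le\delta$. Writing $[w]$ for a unit mass at $w$, consider
$$\tfrac12[h]+\tfrac12\sigma^+\qquad\text{and}\qquad\tfrac14[a]+\tfrac14[b]+\tfrac12\sigma^- .$$
Both have total mass at most one, because $|w|\ge1$ on $\mathcal C_L$. Add mass at the origin to obtain probability measures $\pi_0$ and $\pi_1$ respectively. They give the same integral to constants and to every $f$ as above. The remaining assertions follow from their definition. ∎

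**Proof of Theorem 2.** Fix $\varepsilon$. All $o(1)$ terms refer to $H\to\infty$ and are uniform in $K$, $k$, $r$ and the test. Take $c=10^{-8}$. Since a test may ignore subjects, we may assume that $n=\lfloor c(1-\varepsilon)H/(\varepsilon\log H)\rfloor$.

*Step 1: blocks.* Let $r-2$ of the traits equal $1$ under treatment and $0$ under control. Then $D\ge r$ exactly when at least two of the other $s+1$ traits change. We work with those traits only.

Call a vector a *codeword* if its coordinates sum to $0$ modulo $k$. Distinct codewords differ in at least two places. For $0\le i<\lfloor k/2\rfloor$ and $z\in\{0,\dots,k-1\}^{s-1}$ with coordinate sum $\bar z$, form a block of three cells, with arithmetic modulo $k$:
$$y^{(-1)}=(2i,\,-2i-\bar z,\,z),\qquad y^{(0)}=(2i,\,-2i-1-\bar z,\,z),\qquad y^{(1)}=(2i+1,\,-2i-1-\bar z,\,z).$$
The outer cells are codewords, and each differs from the middle cell in one place. The blocks are disjoint, and there are at least $H/3$ of them. Reserve one block, and let $G$ count the others. Then $H/4\le G\le H$ for $H\ge12$.

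A vector $w\in\mathbb R^6$ assigns masses to a block. Its first three coordinates are the masses under treatment, and its last three are the masses under control.

*Step 2: priors.* Put
$$\delta=(1-\varepsilon)/4,\qquad q=\lceil\log H\rceil,\qquad\mu=(1-3\delta)/\varepsilon>1,\qquad M=(\mu-1)G/2 .$$
Give the reserved block the vector $Mg_{1,1}$. Give the other blocks independent vectors $w_1,\dots,w_G$, all drawn from $\pi_0$ or all drawn from $\pi_1$. Both arms have total mass $T=M+\sum_i|w_i|>0$. Dividing by $T$ defines $(P_1,P_0)$.

The variance of $\sum_i|w_i|$ is at most $G(L+1)=o(G^2)$. Under either prior, with probability $1-o(1)$,
$$1-o(1)\le\frac2G\sum_i|w_i|\le1+\delta+o(1).\tag{4}$$

Under $\pi_0$, each block vector is a nonnegative combination of the $g_{i,j}$ with $|i-j|\le1$. The coefficients, divided by $T$, define a coupling that changes at most one of the $s+1$ traits. Hence $\theta=0$ with probability one.

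Under $\pi_1$, let $G_*$ count the blocks with vector $a$ or $b$. Then $G_*=\{1+o(1)\}G/2$ with probability $1-o(1)$. Let $A$ consist of the codewords that carry the treated mass of these blocks. The set $\mathcal R(A)$ of cells within distance one of $A$ contains no other codeword. It therefore misses the control mass of these blocks and of the reserved block. By (2) and (4), with probability $1-o(1)$,
$$\theta\ge\frac{G_*-(\sum_i|w_i|-G_*)}{T}\ge\frac{1-\delta}{\mu+\delta}-o(1).$$
This exceeds $\varepsilon$ for large $H$, because $\varepsilon(\mu+\delta)<1-2\delta$.

*Step 3: indistinguishability.* Put $\nu=16\varepsilon n/G$. Suppose that, for each coordinate of each block vector, we observe an independent Poisson count with mean $\nu$ times that coordinate. We have $\nu\le64c(1-\varepsilon)/\log H$ and $L+1\le2308q^2/(1-\varepsilon)$. Since $q\le2\log H$, the choice of $c$ gives $4\nu(L+1)\le e^{-3}q$.

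A block with vector $w$ produces the counts $(N_1,\dots,N_6)$ with probability
$$e^{-2\nu|w|}\prod_{l=1}^6\frac{(\nu w^{(l)})^{N_l}}{N_l!}.$$
Expand the exponential as a power series. Terms of total degree at most $q$ in $w$ have the same mean under $\pi_0$ and $\pi_1$. The absolute values of the terms of degree $j$, summed over all count vectors, add up to $(4\nu|w|)^j/j!$. The total variation distance between the two mixtures for one block is thus at most
$$\sum_{j>q}\frac{(e^{-3}q)^j}{j!}\le\sum_{j>q}e^{-2j}\le H^{-2}.$$
The blocks are independent, and the reserved block has the same law under both priors. For all blocks together the distance is at most $1/H$.

*Step 4: fixed sample size.* Given the block vectors, the total count in each arm is Poisson with mean $\nu T$. By (4) and $\varepsilon\mu\ge1/4$, this mean is at least $\{2-o(1)\}n$ with probability $1-o(1)$. Both totals are therefore at least $n$ with probability $1-o(1)$.

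Given the block vectors and the totals, the observations in random order are independent draws from $P_1$ and $P_0$. Let $\varphi'$ apply $\varphi$ to the first $n$ observations of each arm, and let $\varphi'=0$ if either arm has too few. Then
$$\inf_{\theta\ge\varepsilon}E\varphi-o(1)\le E_{\pi_1}\varphi'\le E_{\pi_0}\varphi'+\frac1H\le\sup_{\theta=0}E\varphi+\frac1H .\qquad∎$$

For Theorem 3, fix $K$ and $r$. A *record* is a pair $e=(x,y)$ with law $W(x,y)=P_x(y)/2$. For $S\in\mathcal S\cup\{\emptyset\}$, let $E_S$ denote conditional expectation under $W$ given $y_S$. Thus $E_\emptyset$ is the overall mean.

A *rule* assigns to every choice of $(k,P_1,P_0)$ a real function on the support of $W$. Its norm is the supremum of its absolute value over all these choices and all records in the support. The *monomials* are the smallest class of rules that contains $1$ and $x$ and is closed under products and under every $E_S$. Monomials take values in $[0,1]$. Let $\mathcal A$ be the norm closure of their linear span.

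**Lemma B.** *The rule $\theta$, which is constant in $e$, belongs to $\mathcal A$.*

*Proof.* The space $\mathcal A$ is a closed algebra. It is stable under each $E_S$, since $E_S$ is a linear contraction. By the Weierstrass theorem, a continuous function of finitely many members of $\mathcal A$ also belongs to $\mathcal A$.

For $\tau>0$ and $z\in\mathbb R^{\mathcal S}$, put
$$\psi_1(z)=-2\tau\log\sum_Se^{-z_S/\tau},\qquad\psi_0(z)=-2\tau\log\sum_Se^{z_S/\tau}.$$
These functions are smooth and concave, and their gradients have Euclidean norm at most $2$. They are within $2\tau\log m$ of $2\min_Sz_S$ and $-2\max_Sz_S$ respectively. Define
$$F(\beta)=E_W\,\psi_x\{(\beta_S(y_S))_{S\in\mathcal S}\},$$
and let $\beta^*$ maximize $F$ over tuples with values in $[0,1]$. By (1), $|F(\beta^*)-\theta|\le2\tau\log m$.

Give tuples the inner product $\langle\beta,\beta'\rangle=\sum_SE_W(\beta_S\beta'_S)$, with norm $\|\cdot\|_2$. Starting from $\beta^0=0$, set
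$$g^i_S=E_S\{\partial_S\psi_x(\beta^i)\},\qquad\beta_S^{i+1}=\min\{1,\max(0,\beta^i_S+\tau g^i_S)\}.$$
Jensen's inequality gives $\|g^i\|_2\le2$. Since $\beta^*_S-\beta^i_S$ is a function of $y_S$, concavity gives $F(\beta^*)-F(\beta^i)\le\langle g^i,\beta^*-\beta^i\rangle$. Truncation to $[0,1]$ does not increase the distance to $\beta^*$. Hence
$$\|\beta^{i+1}-\beta^*\|_2^2\le\|\beta^i-\beta^*\|_2^2-2\tau\{F(\beta^*)-F(\beta^i)\}+4\tau^2 .$$
Sum over $0\le i<T$, and use $\|\beta^*\|_2^2\le m$ and $F(\beta^i)\le F(\beta^*)$. For every $(k,P_1,P_0)$ we obtain
$$\Big|\theta-\frac1T\sum_{i<T}F(\beta^i)\Big|\le\frac m{2\tau T}+2\tau+2\tau\log m .\tag{5}$$

Because $\psi_x=x\psi_1+(1-x)\psi_0$, induction shows that every $\beta^i_S$ belongs to $\mathcal A$. So does every $F(\beta^i)=E_\emptyset\psi_x(\beta^i)$. The right side of (5) can be made arbitrarily small. ∎

The next lemma records properties of the Poisson smoothed weights of Orlitsky et al. (2016). We include their Bessel function argument for completeness. Let $R,t\ge1$, let $Q$ be Poisson with mean $R$, and let $N_\lambda$ be Poisson with mean $\lambda$. Put
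$$u(j)=1-(-t)^jP(Q\ge j),\qquad\rho(\lambda)=E\,u(N_\lambda),\qquad\Gamma=e^{2Rt}.$$

**Lemma C.** *We have $u(0)=0$, $|u(j)|\le\Gamma$ and $|1-u(j)|\le2^{-j}\Gamma$. Moreover, $|\rho(\lambda)|\le2$ and $|1-\rho(\lambda)|\le e^{-t\lambda}+e^{-R}$.*

*Proof.* The bounds on $u$ follow from $(2t)^jP(Q\ge j)\le E(2t)^Q=\Gamma e^{-R}$ and $\Gamma\ge e^2$.

Write $1-\rho(\lambda)=e^{-\lambda}\Phi(t\lambda)$, where $\Phi(z)=\sum_jP(Q\ge j)(-z)^j/j!$. Then $\Phi(0)=1$ and
$$\Phi'(z)+\Phi(z)=e^{-R}\sum_j\frac{(-Rz)^j}{(j!)^2}=e^{-R}J_0(2\sqrt{Rz}).$$
The Bessel function $J_0$ is bounded by one on the real line. Solving the differential equation gives $|\Phi(z)-e^{-z}|\le e^{-R}$ for $z\ge0$. Both bounds on $\rho$ follow. ∎

A *batch* consists of a Poisson number of independent records from $W$, with mean $\nu$. Write a monomial $f$ as a formula, and let $\ell$ count the occurrences of operators $E_S$ in it. Give each occurrence its own independent batch. Define a function $\hat f(e)$ of the data recursively.

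- The monomials $1$ and $x$ are their own estimates.
- The estimate of a product is the product of the estimates.
- To estimate $E_Sf$ at $e=(x,y)$, take the $N$ records $e'$ in its batch that have $y'_S=y_S$. Report $u(N)$ times the average of $\hat f(e')$ over these records, or $0$ if $N=0$.

**Lemma D.** *Put $\eta=H/(t\nu)+e^{-R}$. For records in the support of $W$,*
$$|E\hat f(e)|\le2^\ell,\qquad E\hat f(e)^2\le\Gamma^{2\ell},\tag{6}$$
$$\sum_eW(e)\,|E\hat f(e)-f(e)|\le\ell2^\ell\eta,\tag{7}$$
$$\sum_{e,e'}W(e)W(e')\,\big|\mathrm{Cov}\{\hat f(e),\hat f(e')\}\big|\le2\ell\,\Gamma^{2\ell}/\nu .\tag{8}$$

*Proof.* We use induction on the formula. The claims are trivial for $1$ and $x$.

*Products.* The estimates $\hat f$ and $\hat g$ of two factors use disjoint batches and are independent. This gives (6). The identity
$$E(\hat f\hat g)-fg=(E\hat f-f)E\hat g+f(E\hat g-g)$$
gives (7). With primes denoting evaluation at $e'$,
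$$\mathrm{Cov}(\hat f\hat g,\hat f'\hat g')=\mathrm{Cov}(\hat f,\hat f')\,E(\hat g\hat g')+E\hat f\,E\hat f'\,\mathrm{Cov}(\hat g,\hat g').$$
Together with the second bound in (6) and the Cauchy–Schwarz inequality, this gives (8).

*Conditional expectations.* Suppose that $f$ satisfies the claims with $\ell$ operators, and consider $E_Sf$. Let $v$ range over the values of $y_S$ with probability $p_v>0$. There are at most $H$ of them. Let $U_v$ be the new estimate at $v$. Put $\lambda_v=\nu p_v$ and
$$A_v=\sum_eW(e\mid v)\hat f(e),\qquad B_v=\sum_eW(e\mid v)\hat f(e)^2 .$$
By Poisson splitting, the $U_v$ are independent given the function $\hat f$. They satisfy
$$E(U_v\mid\hat f)=\rho(\lambda_v)A_v,\qquad E(U_v^2\mid\hat f)\le\Gamma^2B_v .$$
This proves (6) with $\ell+1$ in place of $\ell$.

Since $pe^{-t\nu p}\le1/(t\nu)$, Lemma C gives $\sum_vp_v|1-\rho(\lambda_v)|\le\eta$. The new left side of (7) is therefore at most
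$$2\ell2^\ell\eta+\eta\le(\ell+1)2^{\ell+1}\eta .$$

For (8), let $N$ be Poisson with mean $\lambda_v$. Then $E(N^{-1};N\ge1)\le2/\lambda_v$ and $E4^{-N}=e^{-3\lambda_v/4}\le1/\lambda_v$. Consequently
$$\begin{aligned}\mathrm{Var}(U_v\mid\hat f)&\le E\{(U_v-A_v)^2\mid\hat f\}\\&=(B_v-A_v^2)\,E\{u(N)^2/N;\,N\ge1\}+A_v^2\,E[\{1-u(N)\}^2]\\&\le2\Gamma^2B_v/\lambda_v .\end{aligned}$$
By the law of total covariance,
$$\mathrm{Cov}(U_v,U_{v'})=\rho(\lambda_v)\rho(\lambda_{v'})\,\mathrm{Cov}(A_v,A_{v'})+I(v=v')\,E\,\mathrm{Var}(U_v\mid\hat f).$$
Take absolute values, multiply by $p_vp_{v'}$ and sum. Because $\Gamma^2\ge4$, the result is at most
$$4\cdot\frac{2\ell\,\Gamma^{2\ell}}\nu+\sum_vp_v^2\,\frac{2\Gamma^{2\ell+2}}{\nu p_v}\le\frac{2(\ell+1)\Gamma^{2\ell+2}}\nu .\qquad∎$$

**Proof of Theorem 3.** Apply Lemma B and then the contraction $E_\emptyset$. We obtain coefficients $c_1,\dots,c_I$ and monomials $f_1,\dots,f_I$, each beginning with $E_\emptyset$, such that
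$$\Big|\theta-\sum_ic_if_i\Big|\le\varepsilon/4\qquad\text{for every }(k,P_1,P_0).$$
Let $\ell\ge1$ bound the number of operators in each $f_i$, and put $c_*=1+\sum_i|c_i|$. These objects depend only on $K$, $r$ and $\varepsilon$. Set
$$\eta_0=\frac{\varepsilon}{8c_*\ell2^\ell},\qquad R=\log(1/\eta_0),\qquad t=\frac{\log H}{8R\ell},\qquad\nu=\frac{H}{\eta_0t}.$$
Then $R\ge1$, and $t\ge1$ for large $H$. Also $\eta=2\eta_0$ and $\Gamma^\ell=H^{1/4}$.

Each $\hat f_i$ is constant in $e$, so (7) and (8) bound its bias and its variance. Hence
$$E\Big|\sum_ic_i\hat f_i-\theta\Big|\le\frac\varepsilon4+2c_*\ell2^\ell\eta_0+c_*H^{1/4}\sqrt{2\ell/\nu}=\frac\varepsilon2+O\big(H^{-1/4}\sqrt{\log H}\big).$$
Truncating the estimate to $[0,1]$ does not increase its error.

It remains to form the batches from a trial with $n=\lceil2I\ell\nu\rceil=O(H/\log H)$ subjects per arm. Draw the Poisson batch sizes. For each record, toss a fair coin and take the next unused subject from the indicated arm. Report $0$ if an arm runs out. The total number of records is Poisson with mean at most $I\ell\nu$, so by Chebyshev's inequality an arm runs out with probability at most $1/(I\ell\nu)$. The risk is therefore at most $\varepsilon$ once $H$ exceeds a threshold depending only on $K$, $r$ and $\varepsilon$.

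Only finitely many $k$ lie below this threshold. For those, use the empirical laws in (1), which is Lipschitz in $(P_1,P_0)$, and enlarge the constant. Finally take the maximum of the constants over $r$. ∎

**Proof of Corollary 4.** Rejecting when $\hat\theta\ge\varepsilon/2$ shows that $n_T(\varepsilon)\le n_E(\varepsilon/8)$. Theorem 3 thus gives both upper bounds, and Theorem 2 gives the lower bound on $n_T$.

An estimator with values in $[0,1]$ and risk at most $\varepsilon$ can be used as a rejection probability. This test has level at most $\varepsilon$, and power at least $\varepsilon'-\varepsilon$ when $\theta\ge\varepsilon'$. By Theorem 2, the minimax risk is therefore at least $\varepsilon'/2-o(1)$ whenever
$$n\le c\,\frac{1-\varepsilon'}{\varepsilon'}\,\frac H{\log H}.$$
Taking $2\varepsilon<\varepsilon'<1$ gives the lower bound on $n_E$. Taking $\varepsilon'$ small rules out uniform consistency along any subsequence on which $n\log H/H$ is bounded. Theorem 3 gives the converse. ∎

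**Proof of Proposition 5.** Split the categories of the first trait into $k/2$ pairs. Give the two members of each pair opposite signs $\xi_y\in\{-1,1\}$, with independent uniform orientations. Choose signs $\zeta_z$ for the second trait in the same way, independently. Put
$$P_1(y,z)=\frac{(1+\gamma\xi_y)(1+\gamma\zeta_z)}{k^2},\qquad P_0(y,z)=\frac{(1-\gamma\xi_y)(1-\gamma\zeta_z)}{k^2}.$$
The sets $\{\xi=1\}$ and $\{\zeta=1\}$ give $\theta\ge(1+\gamma)^2/2-1=\varepsilon$.

For arbitrary $B$ and $C$, write
$$b_1=|B|/k,\qquad b_2=|C|/k,\qquad a_1=k^{-1}\sum_{y\in B}\xi_y,\qquad a_2=k^{-1}\sum_{z\in C}\zeta_z .$$
The signs sum to zero, so $|a_i|\le\min(b_i,1-b_i)$. It follows that $b_i(1-b_i)\ge|a_i|(1-|a_i|)$. Therefore
$$\begin{aligned}\Delta(B,C)&=2b_1b_2-b_1-b_2+\gamma(a_1+a_2)+2\gamma^2a_1a_2\\&\le\sum_{i=1}^2\{-b_i(1-b_i)+\gamma|a_i|+a_i^2\}\le\sum_{i=1}^2|a_i|\{2|a_i|-(1-\gamma)\}.\end{aligned}$$
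Thus $\Delta(B,C)>0$ requires $|a_i|>(1-\gamma)/2$ for some $i$.

Now take $(B,C)=(\hat B,\hat C)$. For each trait, at most $2n$ pairs contain an observed category. They contribute at most $2n/k\le(1-\gamma)/4$ to $|a_i|$. The likelihood does not involve the other orientations, so these remain independent and uniform given the data. Their contribution to $a_i$ has conditional mean zero and variance at most $1/(2k)$. Chebyshev's inequality and a union bound give the stated probability on average over the signs, and hence for some fixed choice of signs.

For the converse, apply Hoeffding's inequality and a union bound over the $4^k$ pairs $(B,C)$. They show that the empirical contrast satisfies $E\max_{B,C}|\hat\Delta-\Delta|=O(\sqrt{k/n})$. The claim follows from Proposition 1. ∎

**Proof of Proposition 6.** The law of $V$ is the same in both arms. Applying Proposition 1 within strata therefore gives (1) for $\theta_V$, with sums over $(v,y)$ and with $\beta_S$ a function of $(v,y_S)$. For $S\in\mathcal S$, let $E_S$ condition on $(v,y_S)$, which takes at most $Jk^s$ values. Keep $E_\emptyset$ as the overall mean, and let rules range over $J$ as well. The proof of Theorem 3 is then unchanged.

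For Theorem 2, form the blocks of Step 1 in every stratum. There are at least $Jk^s/3$ of them. Each block has equal mass in the two arms, so $V$ is independent of $X$. The null couplings stay within blocks, and hence within strata. The remaining steps apply with $\mathcal R$ restricted to pairs in the same stratum. ∎

**Proof of Proposition 7.** The argument for $\bar\theta$ holds for every order $1\le r\le K$. Applying (2) to the relation $d\ge r$ gives
$$1-\bar\theta=\max\{P_1(A)+P_0(B)-1:\ d(y,y')\le r-1\text{ for all }y\in A,\ y'\in B\}.$$
By enlarging $B$ and then $A$, we may take both sets from the class $\mathcal F$ of intersections of Hamming balls of radius $r-1$. We count the whole space as the empty intersection.

Suppose that $\mathcal F$ shatters $b_1,\dots,b_M$. For each $i$, some ball contains all these points except $b_i$. Its centre $a_i$ satisfies $d(a_i,b_i)\ge r$ and $d(a_i,b_j)\le r-1$ for $j\ne i$. Theorem 1.5 of Alon et al. (2024) states that any such system has $M\le2^r$, over every alphabet and in every dimension. Hence $\mathcal F$ has VC dimension at most $2^r$.

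The expected uniform deviation of an empirical law over a class of VC dimension $M$ is $O(\sqrt{M/n})$ (Vershynin, 2018, Theorem 8.3.23). This proves the first claim.

If $k=2$, reverse every trait in the control arm. This replaces $D$ by $K-D$, and $D\ge r$ is the complement of $K-D\ge s$. So $\theta$ is one minus the sharp upper bound of order $s$ for the transformed laws. Since $2^s=H$, the second claim follows. ∎
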